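# The Monotone Exponent of θ-Subsumption for Locals of k Literals Is k/3 + O(1)

Claude

*Autonomous unpublished manuscript*

## Abstract

Kietz and Lübbe test $D\vdash_\theta C$ by splitting $D$ into a determinate part and independent locals. We ask how cheaply one local of $k$ literals, of arbitrary arity, can be tested. Meeting in the middle costs about $|C|^{k/2}$, and fractional hypertree decompositions give no better guarantee. We first give a deterministic algorithm which, for fixed $k$, costs $|C|^{(k+2)/3}$ up to polylogarithmic factors. It also counts substitutions, and it yields monotone circuits of the same size. We then construct clauses which require monotone circuits of size at least $|C|^{k/3+2/9}$. The same two exponents bound the largest submodular width of a hypergraph with $k\ge 3$ edges. Both quantities are thereby determined to within an additive $4/9$, and to within $2/9$ for odd $k$. The lower bounds are unconditional, but do not apply to non-monotone algorithms.

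## 1 INTRODUCTION

Learners in Inductive Logic Programming compare clauses whenever they check that a hypothesis covers an example or remove a redundant literal. The usual means of comparison is θ-subsumption (Robinson, 1965; Plotkin, 1970).

**Definition 1** *Let $D$ and $C$ be clauses, regarded as sets of literals. A* solution *is a substitution $\theta$ on the variables of $D$ with $D\theta\subseteq C$. We write $D\vdash_\theta C$ if there is a solution.*

Kietz and Lübbe (1994) attack this NP-complete problem in two stages. They first bind the *determinate* literals of $D$, those which have only one possible match given the bindings made so far. The remaining literals fall into *locals*, which share no unbound variables and can be tested separately. A clause is $k$-local if each local has at most $k$ literals or at most $k$ unbound variables.

Their Theorem 5 charges $O(k^k|C|)$ unifications for one local. The backtracking routine they supply does not meet this bound. Matching $q(X,Y_1),\dots,q(X,Y_{k-1}),r(X)$ against $q(a,1),\dots,q(a,n),r(b),r(c)$, it visits $n^{k-1}$ substitutions. Their conclusion that the test is polynomial for fixed $k$ is correct, but the degree of the polynomial remains to be found.

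For locals with $k$ variables, the answer is known for monotone methods. Hypertree decompositions give the exponent $k/2+O(1)$ (Gottlob, 2005), and the clique bound of Alon and Boppana (1987) shows that $k/2$ is needed. This paper treats the other case, locals with $k$ literals, and shows that the answer there is $k/3+O(1)$.

The saving comes from a graded form of determinacy. If the bindings made so far leave every remaining literal with few matches, they are cheap to extend. If they leave some literal with many matches, then the bound variables of that literal can take only few values. Our algorithm grows two subclauses at once and balances these two effects.

## 2 MAKING THE QUESTION PRECISE

Let $D=\{L_1,\dots,L_k\}$. We write $V_i$ for the set of variables of $L_i$, and $V_S=\bigcup_{i\in S}V_i$. We take $C$ to be ground, by skolemizing it. Besides running time we use two measures of cost. The first is the width of a decomposition.

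**Definition 2** *A* tree decomposition *of $D$ is a tree whose nodes carry sets of variables, called bags, such that every $V_i$ lies in a bag and the bags containing any one variable form a subtree.*

*A function $h$ on sets of variables is* admissible *if it is monotone and submodular, $h(\emptyset)=0$, and $h(V_i)\le1$ for all $i$. Let $\rho^*(B)$ be the least total of nonnegative weights on the literals such that, for each variable in $B$, the literals containing it weigh at least 1. The* submodular width *(Marx, 2013) and the* fractional hypertree width *(Grohe and Marx, 2014) are*
$$\mathrm{subw}(D)=\sup_h\min_{\mathcal T}\max_{B}h(B),\qquad \mathrm{fhw}(D)=\min_{\mathcal T}\max_{B}\rho^*(B).$$
*Here $h$ is admissible, $\mathcal T$ is a tree decomposition, and $B$ is a bag of $\mathcal T$.*

The second measure makes no reference to decompositions.

**Definition 3** *A* monotone circuit for $(D,C)$ *has inputs labelled by literals of $C$, the constants 0 and 1, and binary AND and OR gates. Given the indicator vector of any $C'\subseteq C$, it outputs 1 iff $D\vdash_\theta C'$. We write $\mathrm{mon}(D,C)$ for the least number of nodes in such a circuit.*

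One may think of $C$ as the set of all facts that can occur in an example. The circuit may depend on $D$ and $C$ in any way.

Put
$$u_k=\frac{k+2}{3},\qquad 
\lambda_k=\begin{cases}\dfrac{k(k+1)}{3k-1}>\dfrac k3+\dfrac49 & \text{for odd }k,\\[2ex] \dfrac{k^2}{3k-2}>\dfrac k3+\dfrac29 & \text{for even }k.\end{cases}$$
The symbols $\tilde O$ and $\tilde\Omega$ hide factors which are polylogarithmic for fixed $k$. In running times, $\tilde O$ also hides a fixed polynomial in the length of the longest literal.

**Theorem 1** *Let $k\ge3$.*

*(a) Every clause $D$ with $k$ literals has $\mathrm{subw}(D)\le u_k$. For every $C$, the solutions can be counted in time $\tilde O(|C|^{u_k})$, and $\mathrm{mon}(D,C)=\tilde O(|C|^{u_k})$.*

*(b) There is a function-free clause $D$ with $k$ literals such that $\mathrm{subw}(D)\ge\lambda_k$ and $\mathrm{fhw}(D)=k/2$. For all large $N$ there is a clause $C$ with $|C|\le N$ and $\mathrm{mon}(D,C)=\tilde\Omega(N^{\lambda_k})$.*

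Part (a) is proved in section 3 and part (b) in section 5.

**Example 1** *For $k=9$, meeting in the middle has exponent 5, and the fractional hypertree width can be 4.5. Theorem 1 achieves $11/3\approx3.67$ and excludes, for monotone circuits, every exponent below $45/13\approx3.46$.*

Subsumption is the evaluation of a Boolean conjunctive query, and can be decided with exponent $\mathrm{subw}(D)$ (Abo Khamis et al., 2017). That result does not say how large the width of $k$ literals can be. The best earlier bounds known to us differ by a factor of two:

- Cutting $D$ into halves, in the manner of Horowitz and Sahni (1974), gives $\mathrm{subw}(D)\le\lceil k/2\rceil$.
- The line graph of $K_k$ has treewidth $k^2/4+O(k)$ (Harvey and Wood, 2015). Giving each variable the weight $1/(k-1)$ turns this into a lower bound of $k/4+O(1)$.

In recent work, Lanzinger (2026) bounds submodular width from below by generalized hypertree width, up to a logarithmic factor and under structural conditions. Bringmann and Gorbachev (2026) determine its range in terms of treewidth for binary relations. Theorem 1 determines its maximum in terms of the number of literals, up to an additive constant.

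## 3 MAKING LOCALS CHEAPER

We partition $\{1,\dots,k\}$ into a left part $S$, a middle part $M$ and a right part $T$. The three bags
$$V_S,\qquad V_*=(V_S\cap V_T)\cup V_M,\qquad V_T,$$
in this order, always form a tree decomposition. We begin with all literals in the middle and move them to the sides one at a time. The side is chosen by a small numerical scheduler. Its numbers $a,b,c$ will bound the costs of $V_S,V_T,V_*$. Its numbers $\mu,\nu$ will bound the cost of adding a literal on the left and on the right.

**Definition 4** *A* state *consists of real numbers $a,b,c$, numbers $\mu,\nu,\varphi,\psi\in[0,1]$, and a clock $x\in[0,u_k]$. Initially $c=k$, $\mu=\nu=1$, and all other numbers are 0. There are four operations.*

- **lower:** *replace $\mu$ and $\nu$ by nonnegative numbers which are no larger.*
- **wait:** *if $\mu=\nu=0$, set $\varphi=1$. Otherwise replace $(\varphi,\psi,x)$ by $(\varphi+\nu\tau,\ \psi+\mu\tau,\ x+\mu\nu\tau)$, for the largest $\tau\ge0$ that keeps $\varphi,\psi\le1$ and $x\le u_k$.*
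- **left** *(allowed if $\varphi=1$): replace $(a,c,\varphi)$ by $(a+\mu,\ c-\nu,\ 0)$.*
- **right** *(allowed if $\psi=1$): replace $(b,c,\psi)$ by $(b+\nu,\ c-\mu,\ 0)$.*

After **wait**, at least one of $x=u_k$, $\varphi=1$ and $\psi=1$ holds.

**Lemma 2** *Every reachable state has $a,b\le u_k$. If $x=u_k$, it also has $c\le u_k$.*

**Proof:**
We show that every reachable state satisfies
$$a+\varphi\mu\le x,\qquad b+\psi\nu\le x,\qquad c+(1-\varphi)\nu+(1-\psi)\mu\le k+2-2x .$$
Initially all three hold with equality. The operation **lower** increases no left-hand side. The operations **left** and **right** leave all sides unchanged, and so does **wait** if $\mu=\nu=0$.

Any other **wait** adds $\mu\nu\tau$ to both sides of the first two inequalities. In the third, it subtracts $(\mu^2+\nu^2)\tau$ on the left and $2\mu\nu\tau$ on the right, and $\mu^2+\nu^2\ge2\mu\nu$.

The claim follows because $x\le u_k$ and $k+2-2u_k=u_k$. □

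The idea of letting two sides consume items against a common clock is borrowed from the eating procedure of Bogomolnaia and Moulin (2001).

### 3.1 THE SUBMODULAR WIDTH OF k LITERALS IS AT MOST (k+2)/3

**Theorem 3** *For every clause with $k$ literals and every admissible $h$, there is a partition $S,M,T$ with $h(V_S),h(V_*),h(V_T)\le u_k$.*

**Proof:**
Write $h(X\mid Y)=h(X\cup Y)-h(Y)$. Starting from $S=T=\emptyset$ and the initial state, we maintain
$$h(V_S)\le a,\qquad h(V_T)\le b,\qquad h(V_S\cap V_T)+|M|\le c. \tag{1}$$
As long as $M\ne\emptyset$, perform the following round. Set
$$\mu=\max_{i\in M}h(V_i\mid V_S),\qquad \nu=\max_{i\in M}h(V_i\mid V_T).$$
This is a **lower** operation. Indeed, both values lie in $[0,1]$, and by submodularity they cannot rise when $S$ and $T$ grow and $M$ shrinks. Now **wait**, and stop if $x=u_k$.

Otherwise suppose that $\varphi=1$. Choose $j\in M$ with $h(V_j\mid V_T)=\nu$, move it to $S$, and perform **left**. Thus the left side takes the literal which is least determined by the right side. The value $h(V_S)$ rises by at most $\mu$. The set $V_S\cap V_T$ gains only variables of $V_j\cap V_T$, and
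$$h(V_j\cap V_T)\le h(V_j)+h(V_T)-h(V_j\cup V_T)\le1-\nu .$$
As $|M|$ falls by one, (1) is preserved. If $\varphi<1$, then $\psi=1$ and we act symmetrically.

The process ends after at most $k$ rounds. By Lemma 2 we then have $h(V_S),h(V_T)\le u_k$. If it ends with $M=\emptyset$, then $V_*\subseteq V_S$. If it ends with $x=u_k$, then $h(V_*)\le h(V_S\cap V_T)+|M|\le c\le u_k$. □

### 3.2 θ-SUBSUMPTION FOR k LITERALS HAS EXPONENT AT MOST (k+2)/3

The same scheduler can be driven directly by the data. A *table* on a set $X$ of variables is a set of ground substitutions with domain $X$, called rows. Two rows *agree* if they coincide on their common variables. The join $A\bowtie B$ consists of the unions of agreeing rows, and $\pi_XA$ consists of the restrictions of the rows of $A$ to $X$. Let $R_i$ be the table of all $\sigma$ on $V_i$ with $L_i\sigma\in C$. Since $L_i\sigma$ determines $\sigma$, we have $|R_i|\le|C|$.

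**Theorem 4** *Let $|D|=k\ge2$ and $|C|\ge2$, and let $\ell$ bound the length of their literals. The solutions can be counted, and hence $D\vdash_\theta C$ decided, in deterministic time*
$$(k\log|C|)^{O(k)}\;\ell^{O(1)}\;|C|^{(k+2)/3}.$$
*Moreover, $\mathrm{mon}(D,C)\le(k\log|C|)^{O(k)}\,|C|^{(k+2)/3}$.*

**Proof:**
Let $N$ be $|C|$ rounded up to a power of two. We use Algorithm 1, listed after this proof. A call of the algorithm holds a partition $S,M,T$, a table $A$ on $V_S$, a table $B$ on $V_T$, a list $K$ of tables, and a state.

For a row $\alpha$ of $A$ or $B$ and for $i\in M$, the *degree* $\deg(\alpha,i)$ is the number of rows of $R_i$ which agree with $\alpha$. A row whose degrees are all positive has *type* $(i,\delta)$. Here $i$ is the first index in $M$ of maximum degree, and $N^\delta$ is that degree rounded down to a power of two. There are at most $k(1+\log_2N)$ types.

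*Invariants.* Every call satisfies the following.

1. The rows of $A$ map each $L_i$ with $i\in S$ into $C$. The rows of $B$ do so for $i\in T$.
2. The domains of the tables in $K$ have union $V_S\cap V_T$. A substitution which restricts to a row of $A$ and to a row of $B$ also restricts to a row of each table in $K$.
3. All degrees in $A$ are below $2N^\mu$, and all degrees in $B$ are below $2N^\nu$. The numbers $N^\mu$ and $N^\nu$ are powers of two.
4. We have $|A|\le2^{|S|}N^a$, $|B|\le2^{|T|}N^b$, and $N^{|M|}\prod_{P\in K}|P|\le N^c$.

These hold in the first call. By invariant 3, the new values of $\mu$ and $\nu$ in step 3 do not exceed the old ones, so **lower** is legal.

Consider the call made in step 3b; step 3c is symmetric. Invariants 1 and 2 are immediate from the construction. Invariant 3 holds for $A'$ and $B'$ by their types, and extending a row cannot raise its degrees. For invariant 4, note first that $|A'\bowtie R_j|\le2N^\mu|A'|$. Next, by the type of $B'$, each row of $\pi_{V_j\cap V_T}B'$ is the restriction of at least $N^\nu$ rows of $R_j$. Therefore
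$$|\pi_{V_j\cap V_T}B'|\le N^{1-\nu}.$$
Since $|M|$ falls by one, these bounds match the changes which **left** makes to $a$ and $c$.

*Correctness.* A report consists of three tables, on $V_S$, $V_*$ and $V_T$. It *represents* a substitution $\theta$ on the variables of $D$ if $\theta$ restricts to a row of each of them. By invariant 1 and the construction of the middle table, every represented substitution is a solution.

Conversely, say that a solution *belongs* to a call if it restricts to rows of $A$ and $B$. Every solution belongs to the first call. A solution which belongs to a subcall, or is represented by a report, also belongs to the call which produced that subcall or report. Now let $\theta$ belong to a call. If $M=\emptyset$, the report of that call represents $\theta$. Otherwise the two restrictions of $\theta$ survive step 2 and lie in exactly one pair $A',B'$. Then $\theta$ belongs to the subcall for this pair or, by invariant 2, is represented by its report. Neither happens for any other pair. Hence every solution is represented by exactly one report.

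*Cost.* The recursion has depth at most $k$ and branches at most $k^2(1+\log_2N)^2$ ways. By Lemma 2 and invariant 4, all tables $A$ and $B$ have at most $2^kN^{u_k}$ rows. Degrees, projections and the joins in steps 3b and 3c are found by sorting.

The tables in $K$ are joined only in step 3a, where $x=u_k$. There we can run through the whole Cartesian product of these tables and the $R_i$, $i\in M$, since it has at most $N^c\le N^{u_k}$ elements. The numbers in a state are rationals of length polynomial in $k$ and $\log N$. So all reports are produced within the stated time.

*Counting.* Since $V_S\cap V_T\subseteq V_*$, a report $(A,Z,B)$ represents exactly
$$\sum_{\zeta\in Z}\ |\{\alpha\in A:\alpha\text{ agrees with }\zeta\}|\cdot|\{\beta\in B:\beta\text{ agrees with }\zeta\}|$$
solutions. We evaluate this sum by sorting, and add up over all reports.

*The circuit.* Fix a report $(A,Z,B)$. For each $\alpha\in A$, take the AND of the inputs $L_i\alpha$, $i\in S$. Group the rows of $A$ by their restriction to $V_S\cap V_*$, and take the OR of each group. Do the same for $B$. For each $\zeta\in Z$, take the AND of the inputs $L_i\zeta$, $i\in M$, and of the two groups agreeing with $\zeta$; a missing group counts as 0. Finally, take the OR over all $\zeta$ and all reports.

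The circuit accepts $C'$ iff some solution $\theta$ has $D\theta\subseteq C'$. Each report contributes $O(k(|A|+|Z|+|B|))$ nodes. □

**Algorithm 1** *The procedure* split$(S,T,A,B,K,\text{state})$ *is first called with $S=T=\emptyset$, with $A$ and $B$ containing only the empty substitution, with $K$ empty, and with the initial state. Let $M$ be the complement of $S\cup T$.*

1. If $M=\emptyset$, report $(A,\ \pi_{V_S\cap V_T}A,\ B)$ and return.
2. Delete from $A$ and $B$ every row which has a degree 0.
3. For each type $(i,\mu')$ occurring in $A$ and each type $(j,\nu')$ occurring in $B$, let $A'$ and $B'$ be the rows of these types. In a fresh copy of the state, **lower** $(\mu,\nu)$ to $(\mu',\nu')$ and **wait**. Then:
   - (a) If $x=u_k$, report $(A',Z,B')$, where $Z$ is the join of all tables in $K$ and all $R_v$, $v\in M$.
   - (b) Otherwise, if $\varphi=1$, perform **left** and call split on $S\cup\{j\}$, $T$, $A'\bowtie R_j$, $B'$, and $K$ extended by $\pi_{V_j\cap V_T}B'$.
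   - (c) Otherwise perform **right** and call split on $S$, $T\cup\{i\}$, $A'$, $B'\bowtie R_i$, and $K$ extended by $\pi_{V_i\cap V_S}A'$.

Theorems 3 and 4 give Theorem 1(a). Partitioning tables by degree is an established technique (Alon et al., 1997; Marx, 2013; Abo Khamis et al., 2017). What is added here is the choice of the literal and of the side, which brings all three tables down to the exponent $(k+2)/3$.

## 4 IMPROVING THE TESTING AND REDUCTION OF LOCAL CLAUSES

We return to whole clauses. Kietz and Lübbe (1994, Corollary 4 and Algorithm 2) compute, in polynomial time, a splitting
$$D=D_0\leftarrow D_{DET},LOC_1,\dots,LOC_n$$
with respect to $C$, together with the forced substitution $\theta_{DET}$ on the variables of $D_0$ and $D_{DET}$. Every solution extends $\theta_{DET}$, and different locals share no other variables. Recall that a *reduction* of $D$ is a minimal subset $D'\subseteq D$ with $D\vdash_\theta D'$.

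**Corollary 5** *Suppose that the splitting and $\theta_{DET}$ are given, and that every local has at most $k$ literals. Then $D\vdash_\theta C$ can be decided in time $\tilde O(n|C|^{(k+2)/3})$. If the splitting is with respect to $D$ itself, a reduction of $D$ can be found in time $\tilde O(|D|^{(k+5)/3})$.*

**Proof:**
For the first claim, apply Theorem 4 to each $LOC_i\theta_{DET}$.

For the second, $\theta_{DET}$ is the identity, and we treat its variables as constants. Start with $D'=D$ and consider each literal $L$ of each $LOC_i$ once. Delete $L$ from $D'$ if $(LOC_i\cap D')\vdash_\theta D'\setminus\{L\}$. A substitution witnessing this leaves all other literals of $D'$ fixed, so $D\vdash_\theta D'$ remains true.

Suppose that at the end $D\sigma\subseteq D'\setminus\{L\}$ for some $L\in D'$. Then $\sigma$ maps $D$ into itself and so extends $\theta_{DET}$. Hence $L$ lies in a local, and $\sigma$ shows that $L$ would have been deleted when it was considered. Thus $D'$ is minimal. At most $|D|$ tests were made. □

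This local-by-local method of reduction is that of Kietz and Lübbe. It reappears as the blocks algorithm for cores (Fagin et al., 2005; Gottlob, 2005). Only the cost of the single test has changed.

## 5 LIMITING FURTHER IMPROVEMENT

We now construct clauses on which the exponent $k/3$ is needed.

**Definition 5** *Let $G$ be a connected $d$-regular graph on $\{1,\dots,k\}$, $k\ge3$, with edge set $E$ and $m=|E|=dk/2$. Let $E_i$ be the set of edges at vertex $i$. The clause $D_G$ has one variable $X_e$ for each edge, and the $k$ literals $p_i(X_e:e\in E_i)$, with distinct predicates $p_i$.*

*A set $F\subseteq E$ is* scattered *if every component of the graph $(\{1,\dots,k\},F)$ has at most $k/2$ vertices.*

*For a rational $r$ with $0\le r<d/2$, the graph $G$ is* $r$-sparse *if every set $U$ of at most $k/2$ vertices spans at most $r|U|$ edges. In that case we put*
$$\lambda(G,r)=\frac{m-rk}{d-r}.$$

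The complete graph $K_k$ is $r$-sparse for $r=(\lfloor k/2\rfloor-1)/2$, and substitution gives $\lambda(K_k,r)=\lambda_k$.

To obtain a linked Horn clause, one may add a head $p_0(Y)$ and give every literal the extra argument $Y$, with one fixed constant in the corresponding places of $C$. This does not affect the lower bounds below.

### 5.1 THE SUBMODULAR WIDTH OF k LITERALS CAN EXCEED k/3

The hard examples come from a code with one symbol on each edge. We want few possible patterns at any one vertex, while any two codewords differ on a large connected part of the graph. The *support* of a word is the set of edges on which it is nonzero.

**Lemma 6** *Let $G$ be $r$-sparse, and let $t\ge1$ be an integer such that $rt$ is an integer. For every sufficiently large prime $q$, with $\Sigma=\mathbb F_q^t$, there is an $\mathbb F_q$-linear space $W\subseteq\Sigma^E$ such that*

*(a) $\dim W\ge t(m-rk)$;*

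*(b) the projection of $W$ to each $E_i$ has dimension at most $t(d-r)$;*

*(c) no nonzero word of $W$ has scattered support.*

**Proof:**
Form a matrix $H$ with $rt$ rows for each vertex and $t$ columns for each edge. An entry is a new indeterminate if its vertex lies on its edge, and is 0 otherwise. A square submatrix has a nonzero determinant, over any field, as soon as its nonzero entries contain a perfect matching between rows and columns. The reason is that different matchings give different monomials.

For each vertex, its $rt$ rows contain such a submatrix of order $rt$, because $rt\le dt$.

Now let $F$ be scattered. Take any set of columns of $F$. Let $F'\subseteq F$ be the edges to which they belong, and let $U$ be the set of endpoints of $F'$. Applying sparsity to each component of $F'$ gives $|F'|\le r|U|$. So the chosen columns, at most $t|F'|$ in number, have nonzero entries in $rt|U|\ge t|F'|$ rows. By Hall's theorem, the $t|F|$ columns of $F$ contain a submatrix of order $t|F|$ with nonzero determinant.

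Multiply these determinants, one for each vertex and one for each scattered set. The product is a nonzero polynomial over $\mathbb F_q$ whose degree does not depend on $q$. If $q$ exceeds this degree, some assignment to the indeterminates makes the product nonzero. Fix such an assignment and let $W=\ker H$.

Claim (a) follows by counting rows and columns. Claim (b) holds because the $dt$ coordinates at a vertex satisfy $rt$ independent equations. Claim (c) holds because the columns of a scattered set are independent. □

Codes with symbols on edges and checks at vertices are due to Tanner (1981). Choosing the checks generically, so as to correct every erasure pattern that the layout permits, is the idea of maximally recoverable codes (see Gopalan et al., 2014).

**Theorem 7** *If $G$ is $r$-sparse, then $\mathrm{subw}(D_G)\ge\lambda(G,r)$. Moreover, $\mathrm{fhw}(D_{K_k})=k/2$.*

**Proof:**
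We identify variables with edges, and first show that every tree decomposition has a bag $B$ such that $E\setminus B$ is scattered. Assign each vertex $i$ of $G$ to a node whose bag contains $E_i$. Take a centroid of the tree, that is, a node whose removal leaves only components with at most $k/2$ assigned vertices. Let $B$ be its bag. If $\{i,j\}\in E\setminus B$, the bags containing this edge form a subtree which avoids the centroid. So $i$ and $j$ are assigned to the same component. Hence $E\setminus B$ is scattered.

Take $W$ from Lemma 6. Let $h(X)$ be the dimension of the projection of $W$ to $X$, divided by $t(d-r)$. This is a scaled rank function, and it is admissible by (b). By (c), projection to $B$ is injective on $W$. So (a) gives $h(B)\ge\lambda(G,r)$.

If $G=K_k$, the graph formed by the edges in $B$ has minimum degree at least $k/2$. By Dirac's theorem it has a Hamilton cycle. Each literal contains two of the $k$ variables of this cycle, so $\rho^*(B)\ge k/2$. Conversely, weight $1/2$ on every literal covers all variables. □

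**Example 2** *For $G=K_9$, take $r=3/2$ and $t=2$. Each literal sees 16 field elements subject to 3 equations, and so has at most $q^{13}$ patterns. The code has dimension at least $72-27=45$. This gives the exponent $45/13$ of Example 1.*

### 5.2 MONOTONE CIRCUITS NEED THE SAME EXPONENT

**Theorem 8** *Fix an $r$-sparse graph $G$ with $m$ edges. For all large $N$, there is a ground clause $C$ with $|C|\le N$ and*
$$\mathrm{mon}(D_G,C)=\Omega\big(N^{\lambda(G,r)}/\log^mN\big).$$

**Proof:**
Fix $t$ as in Lemma 6. By Bertrand's postulate, choose a prime $q$ which is at most $(N/k)^{1/(t(d-r))}$ and within a constant factor of it. Take the code $W$ of the lemma, and regard the elements of $\Sigma$ as constants. Put
$$C_w=\{p_i(w_e:e\in E_i):1\le i\le k\}\quad\text{for } w\in W,\qquad C=\bigcup_{w\in W}C_w .$$
Then $|C|\le N$, $|W|=\Omega(N^{\lambda(G,r)})$ and $\log|W|=O(\log N)$.

Consider a monotone circuit for $(D_G,C)$ with $s$ nodes. It accepts every $C_w$. We may assume $s\le|W|$, and we show that $s=\Omega(|W|/\log^m|W|)$.

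*Negative examples.* Say that $z\in\mathbb F_2^E$ *violates* vertex 1 if $\sum_{e\in E_1}z_e=0$, and that it violates a vertex $i\neq1$ if $\sum_{e\in E_i}z_e=1$. The zero vector violates only vertex 1. Flipping one coordinate changes the status of exactly the two ends of its edge. So every $z$ violates an odd number of vertices. Since $G$ is connected, each vertex is the only violated vertex of some $z$.

A *colouring* is a map $y:E\times\Sigma\to\mathbb F_2$. For $w\in\Sigma^E$, let $y(w)=(y(e,w_e))_{e\in E}$. Let $C^y$ consist of those literals $p_i(w_e:e\in E_i)$ of $C$ for which $y(w)$ does not violate $i$. This condition depends only on the literal. A substitution mapping $D_G$ into $C^y$ would be a word $w\in\Sigma^E$ for which $y(w)$ violates no vertex. So the circuit rejects every $C^y$.

*Removing rare events.* All probabilities refer to the uniform distribution on all colourings. Let $\varepsilon=1/(2\cdot4^ms|W|)$. Start with the set $Y$ of all colourings. For a node $g$, a word $w\in W$ and a vector $z\in\mathbb F_2^E$, put
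$$Y(g,w,z)=\{y\in Y: g(C^y)=0,\ y(w)=z\}.$$
As long as one of these sets is nonempty and has probability at most $\varepsilon$, remove it from $Y$. Each triple $(g,w,z)$ is used at most once, so the total probability removed is at most $2^ms|W|\varepsilon<2^{-m}$. The event $y(w)=z$ has probability $2^{-m}$. Hence the final $Y$ has two properties:

- (i) Every nonempty $Y(g,w,z)$ has probability greater than $\varepsilon$.
- (ii) For all $w\in W$ and all $z$, some $y\in Y$ has $y(w)=z$.

*Labelling the codewords.* Define
$$\Gamma_g(w)=\{z:Y(g,w,z)\ne\emptyset\},\qquad U_g(w)=\{i:\text{some }z\in\Gamma_g(w)\text{ violates only }i\}.$$
These sets behave as follows.

- At the output node, $U_g(w)$ contains all $k$ vertices, by (ii).
- If $g$ is the input for the literal of $C_w$ with predicate $p_i$, then $U_g(w)\subseteq\{i\}$. If $g$ is the constant 1, then $U_g(w)=\emptyset$.
- If $g=g'\vee g''$, then $U_g(w)\subseteq U_{g'}(w)\cap U_{g''}(w)$.
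- If $g=g'\wedge g''$, then $U_g(w)=U_{g'}(w)\cup U_{g''}(w)$.

Given $w\in W$, let $g$ be the first node, in a fixed topological order, with $g(C_w)=1$ and $|U_g(w)|>k/2$. By the list above, $g$ exists and is an AND gate $g'\wedge g''$. Both $g'$ and $g''$ accept $C_w$, so
$$|U_{g'}(w)|\le k/2,\qquad |U_{g''}(w)|\le k/2,\qquad |U_{g'}(w)\cup U_{g''}(w)|>k/2. \tag{2}$$
Give $w$ the label $(g,\Gamma_{g'}(w),\Gamma_{g''}(w))$. There are at most $s\cdot4^{2^m}$ labels.

*Few codewords share a label.* Let $J=\lceil2^m\ln(1/\varepsilon)\rceil$, so that $J\ge 2$ and $J=O(\log|W|)$. Suppose that more than $m!\,J^m$ words have the same label.

The sunflower lemma (Erdős and Rado, 1960) states that among more than $m!(J-1)^m$ distinct sets of size $m$, there are $J$ whose pairwise intersections are all equal. Apply it to the sets $\{(e,w_e):e\in E\}$. We obtain words $w^1,\dots,w^J$ with the same label and a nonempty set $F\subseteq E$. These words coincide outside $F$ and are pairwise different on every edge of $F$.

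Let $f$ be $g'$ or $g''$. The sets $\Gamma_f(w^j)$ and $U_f(w^j)$ do not depend on $j$, and we call them $\Gamma_f$ and $U_f$. We claim that if $z\in\Gamma_f$ and $z'$ differs from $z$ only on $F$, then $z'\in\Gamma_f$.

For a random colouring $y$, the restrictions of $y(w^1),\dots,y(w^J)$ to $F$ are independent and uniform. The probability that none of them equals the restriction of $z'$ is at most $(1-2^{-m})^J\le\varepsilon$. By (i), there are therefore a colouring $y\in Y(f,w^1,z)$ and an index $j$ such that $y(w^j)$ equals $z'$ on $F$. Outside $F$, the vectors $y(w^j)$, $y(w^1)$, $z$ and $z'$ all coincide. Thus $y\in Y(f,w^j,z')$, which proves the claim.

If $z$ violates only $i$, and $\{i,i'\}\in F$, then flipping this edge gives a vector which violates only $i'$. By the claim, $U_{g'}$ and $U_{g''}$ are therefore unions of components of $(\{1,\dots,k\},F)$. Every component lies in $U_{g'}$, in $U_{g''}$, or in the complement of their union. By (2), each of these three sets has at most $k/2$ elements. So $F$ is scattered. But $F$ is the support of the nonzero codeword $w^1-w^2$, contrary to Lemma 6(c).

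Hence $|W|\le s\cdot4^{2^m}m!\,J^m$, which gives the required bound on $s$. □

Theorems 7 and 8, with $G=K_k$, give Theorem 1(b).

The proof of Theorem 8 adapts known tools to the code of Lemma 6. Sunflowers entered monotone complexity with Razborov (1985). The negative examples are lifted parity contradictions of Tseitin (1968), as used by Göös and Pitassi (2018). The removal of rare events follows the lifting theorems of Garg et al. (2018) and Lovett et al. (2022). For circuits over the tropical semiring, Fan et al. (2024) relate size to an entropic version of submodular width.

The arity of $D_{K_k}$ grows with $k$. This is not needed in order to approach the constant $1/3$.

**Corollary 9** *For every $\delta>0$ there is an arity $d$ such that, for infinitely many $k$, some clause with $k$ literals of arity $d$ has submodular width at least $(1/3-\delta)k$. For all large $N$, this clause needs monotone circuits of size $\tilde\Omega(N^{(1/3-\delta)k})$ for some $C$ with $|C|\le N$.*

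**Proof:**
For each $d\ge3$ there are arbitrarily large connected $d$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$ (Marcus et al., 2015). Let $d\ge6$ and $\eta=\lceil2\sqrt d\,\rceil<d$. Let $U$ be a set of at most $k/2$ vertices, spanning $e(U)$ edges. Splitting its indicator vector into a constant part and a part orthogonal to the constants gives
$$2e(U)\le d\,\frac{|U|^2}{k}+\eta\Big(|U|-\frac{|U|^2}{k}\Big)\le\frac{d+\eta}{2}\,|U| .$$
So the graph is $r$-sparse for $r=(d+\eta)/4$, and $\lambda(G,r)=k(d-\eta)/(3d-\eta)$. For large $d$ this is at least $(1/3-\delta)k$. Now apply Theorems 7 and 8. □

These lower bounds do not extend to all algorithms. The clause $D_{K_3}$ asks for a triangle and has $\lambda_3=3/2$, whereas fast matrix multiplication achieves the exponent $1.41$ (Alon et al., 1997). For fixed arity and large $k$, a recent algebraic algorithm is reported to achieve an exponent $o(k)$ (arXiv:2612.34699). The exponent stated there grows with the arity, while that of Theorem 4 does not.

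## 6 CONCLUSION

A local of $k$ literals can be tested with exponent $(k+2)/3$, whatever the arity, and this improves both the subsumption test and the reduction of clauses whose locals have few literals. Clauses built from codes on complete graphs show that neither a bound on submodular width nor a monotone circuit can lower this exponent by $4/9$ or more. On the same clauses, fractional hypertree width stays at $k/2$.

The exact values between $\lambda_k$ and $(k+2)/3$ remain open, as does the best exponent for non-monotone algorithms. Our results are theoretical, and the factor $(k\log|C|)^{O(k)}$ would have to be reduced before Algorithm 1 could be recommended for use in a learner.
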